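# A Depth–Memory Trade-off for Richer Approximators of Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and You improved the alternating fixpoint approximator $\Phi$ for hybrid MKNF knowledge bases by adding one step of unit propagation. We show how far such improvements can go. We give $2^k$ knowledge bases, each with $O(k)$ rules and a one-literal ontology, whose well-founded models are found by $k$ propagation steps. Consider approximators that are at least as precise as $\Phi$, retain all three-valued MKNF models as stable fixpoints, use $m$ auxiliary atoms, and are evaluated by an AND/OR/NOT circuit of depth $d$ and size $S$. Without any complexity assumption, we prove that on almost all of these knowledge bases the least stable fixpoint makes only $(m+1)\cdot O(\log(S+k+m))^{d+2}$ of the $k$ steps. A construction matches this trade-off up to an additive constant in the exponent. At constant depth and polynomial size, the doubling of the atoms in Killen and You's recurrent approximators is therefore optimal among such approximators, up to a polylogarithmic factor. Under the same restrictions, recurrent approximators themselves fail after one rule is changed.

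**Keywords:** Approximation Fixpoint Theory, Hybrid MKNF Knowledge Bases, Well-Founded Semantics, Unit Propagation, Circuit Lower Bounds

## 1 Introduction

Approximation fixpoint theory (AFT) divides the definition of a nonmonotonic semantics into two parts (Denecker et al. 2004). An *approximator* describes one step of inference on a pair $(T,P)$ of true and possibly true atoms, and *stable revision* supplies the recursion. The step is usually simple enough to be written as a first-order formula.

Hybrid MKNF knowledge bases combine rules with an ontology (Motik and Rosati 2010). Liu and You (2021) showed that the alternating fixpoint construction of Knorr et al. (2011) is stable revision for an approximator $\Phi$. Its least stable fixpoint may fall short of the well-founded model, so they asked whether *richer*, that is, more precise, approximators exist. Their answer, $\Psi$, makes one step of unit propagation: if the ontology refutes $f$ and $\mathbf Kf\leftarrow\mathbf Ka$ is a rule, then $\mathbf Ka$ is not derived as possibly true.

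How much further can one go? Deciding whether a well-founded model exists is intractable (Liu and You 2017), but this says nothing about knowledge bases for which unit propagation suffices. Operators that iterate such inferences have been defined outside AFT (Ji et al. 2017; Killen et al. 2023). Killen and You (2023) argue that ordinary approximators cannot express them, because stable revision rebuilds $P$ from scratch and forgets what was false. Their *recurrent approximators* remember it in a second copy of the atoms.

A lower bound must limit the cost of a step, since otherwise an approximator could do all the propagation in one application. We measure this cost by the depth $d$ and size $S$ of an AND/OR/NOT circuit, and we allow $m$ auxiliary atoms to be used in any way. For approximators that are richer than $\Phi$ and preserve all models, we prove the following.

1. On almost all members of a family that calls for $k$ propagation steps, the least stable fixpoint makes only $(m+1)\cdot O(\log(S+k+m))^{d+2}$ steps (Theorem 2).
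2. For $d\ge4$ and $s\ge2$, all $k$ steps can be made with size $O(k2^s)$ and $m\le 2k/s^{d-3}$ (Theorem 3).
3. A recurrent approximator of constant depth solves this family. On a variant, recurrent approximators of constant depth and polynomial size almost never improve on $\Phi$, although general auxiliary atoms still suffice (Theorems 3 and 4).

Thus, on this family, constant depth and polynomial size require almost linearly many auxiliary atoms. Without auxiliary atoms, constant depth requires size $2^{k^{\Omega(1)}}$, and the depth needed at polynomial size is $\Theta(\log k/\log\log k)$.

Our knowledge bases encode parity, but the classical lower bound for parity does not apply directly. Stable revision iterates the circuit without any bound on total depth, and iterating $\Phi$ can already compute parity. We show instead that a successful iteration has a short record, which can be checked by circuits that depend on growing prefixes of the input. We then prove a switching lemma for such circuits.

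After the preliminaries, Section 3 develops this lemma and Section 4 introduces the knowledge bases. Section 5 proves the main lower bound. Section 6 gives the constructions and treats recurrent approximators, and Section 7 discusses related work and limitations.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and logarithms are binary. For $x\in\{0,1\}^k$, the string $x^{(j)}$ is $x$ with bit $j$ flipped.

### 2.1 Stable revision and hybrid MKNF

Pairs of subsets of a finite set are ordered by *precision*: $(T,P)\le_p(T',P')$ if $T\subseteq T'$ and $P'\subseteq P$. A pair is *consistent* if $T\subseteq P$ and *exact* if $T=P$.

An *approximator* is a $\le_p$-monotone operator $A$ on pairs. Liu and You also require that $A(I,I)$ be exact whenever it is consistent. Our lower bounds do not need this condition. Our constructions meet it, because they satisfy $A(I,I)_2\subseteq A(I,I)_1$.

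Stable revision maps $(T,P)$ to $(C_1(P),C_2(T))$, where
$$C_1(P)=\mathit{lfp}(A(\cdot,P)_1),\qquad C_2(T)=\mathit{lfp}(A(T,\cdot)_2).$$
Both maps are antitone, so stable revision is $\le_p$-monotone. Its fixpoints, the *stable fixpoints*, are fixpoints of $A$. We denote the least one by $(T_\infty,P_\infty)$. We often use the fact that a least fixpoint lies below every pre-fixpoint.

A ground hybrid MKNF knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology and a finite set of rules
$$\mathbf Kh\leftarrow\mathbf Ka_1,\dots,\mathbf Ka_i,\mathbf{not}\,b_1,\dots,\mathbf{not}\,b_j .$$
We identify $\mathbf Ka$ with $a$ and let $\Sigma$ be the set of atoms occurring in $\mathcal P$. A rule $r$ has head $hd(r)$, positive body $bd^+(r)$ and negative body $bd^-(r)$. For $X\subseteq\Sigma$, let $\mathsf{OB}_X=\mathcal O\cup X$. The approximator $\Phi$ is given by
$$\begin{aligned}
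\Phi(T,P)_1={}&\{a\in\Sigma\mid\mathsf{OB}_T\models a\}\cup\{hd(r)\mid bd^+(r)\subseteq T,\ bd^-(r)\cap P=\emptyset\},\\
\Phi(T,P)_2={}&\{a\in\Sigma\mid\mathsf{OB}_P\models a\}\\
&\cup\{hd(r)\mid bd^+(r)\subseteq P,\ bd^-(r)\cap T=\emptyset,\ \mathsf{OB}_T\not\models\neg hd(r)\}.
\end{aligned}$$
The approximator $\Psi$ differs only in the last set. It omits a head $a$ if some rule without **not** has $a$ in its body, the rest of its body in $T$, and a head refuted by $\mathsf{OB}_T$.

A three-valued MKNF model is determined by its pair $(T,P)$ of true and non-false atoms, and we simply call such pairs *models*. The *well-founded model* is the $\le_p$-least model, if there is one. We need only the following characterization.

**Theorem 1** (Liu and You 2021, Theorem 5). *The models of $\mathcal K$ are the consistent stable fixpoints $(T,P)$ of $\Phi$ for which $\mathsf{OB}_{\mathit{lfp}(\Phi(\cdot,T)_1)}$ is satisfiable.*

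### 2.2 Auxiliary atoms and circuits

**Definition 1.** Let $Z$ be a set of *auxiliary atoms* disjoint from $\Sigma$, and let $A$ be an approximator on pairs of subsets of $\Sigma\cup Z$. Write $(T,P)|_\Sigma=(T\cap\Sigma,P\cap\Sigma)$.

- $A$ is *richer than $\Phi$* if $\Phi((T,P)|_\Sigma)\le_p A(T,P)|_\Sigma$ for all $T,P$.
- $A$ *preserves models* if every model is the restriction of a stable fixpoint of $A$.
- $A$ is *admissible* if it has both properties.
- $A$ *computes the well-founded model* if that model is $(T_\infty,P_\infty)|_\Sigma$.

Both $\Phi$ and $\Psi$ are admissible with $Z=\emptyset$ (Liu and You 2021). Up to the order of components, the *recurrent* approximators of Killen and You (2023) are those with $Z=\{\bar a\mid a\in\Sigma\}$ and
$$A(T,P)_1\cap Z=\{\bar a\mid a\notin P\},\qquad A(T,P)_2\cap Z=\{\bar a\mid a\notin T\}.\tag{1}$$

Circuits have AND and OR gates of unbounded fan-in. Negations may occur anywhere and count toward neither size nor depth. A DNF has *width* $w$ if each term has at most $w$ literals. We write $\mathrm{dt}(F)$ for the least depth of a decision tree computing $F$. If $\mathrm{dt}(F)\le w$, then $F$ and $\neg F$ have DNFs of width $w$.

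## 3 A Switching Lemma for Adaptively Chosen Circuits

The multi-switching lemma (Impagliazzo et al. 2012; Håstad 2014) simplifies a fixed list of DNFs. In our application, each formula depends on the input bits that have already been read. We show that the encoding argument of Razborov (1995) tolerates this dependence.

**Definition 2.** A *stopping set* assigns a set $U(x)\subseteq[k]$ to each $x\in\{0,1\}^k$ so that $U(y)=U(x)$ whenever $y$ agrees with $x$ on $U(x)$. An object depending on $x$ is *determined by* $U$ if it is also the same for all such $x$ and $y$.

**Notation.** Fix an integer $w\ge2$ and let $\gamma=1/(49w)$. A *$\gamma$-random* set contains each element of $[k]$ independently with probability $\gamma$. In probabilities, $x$ is uniform and independent of these sets.

**Lemma 1.** *Let $U_1\subseteq\dots\subseteq U_J$ be stopping sets, where $J\le2^w$. Let $F_j(x)$ be a DNF of width $w$ that is determined by $U_j$ and has no variable in $U_j(x)$. For each $R\subseteq[k]$ there are stopping sets $U'_1\subseteq\dots\subseteq U'_J$ and sets $E=E(x,R)$ such that:*

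1. *$U_j\subseteq U'_j\subseteq U_j\cup([k]\setminus R)\cup E$;*
2. *$F_j(x)$ has decision tree depth at most $w$ once the variables in $U'_j(x)$ are fixed as in $x$;*
3. *for $\gamma$-random $R$ and every integer $q\ge1$, $\Pr[\,|E|\ge2qw\,]\le2^{1-qw}$.*

*Proof.* Start with $E=\emptyset$ and process $j=1,\dots,J$. At any moment, let $\rho$ fix the variables in $U_j(x)\cup([k]\setminus R)\cup E$ as in $x$. While $\mathrm{dt}(F_j|_\rho)>w$, extract a *witness* as described next and add its variables to $E$. When the loop ends, let $U'_j(x)$ be the domain of $\rho$.

To extract a witness, put $\rho_0=\rho$. For $c=1,2,\dots$, let $t_c$ be the first term of $F_j$ not falsified by $\rho_{c-1}$, and let $B_c$ be its set of unassigned variables. Choose the first assignment $\pi_c$ to $B_c$ that lowers the decision tree depth by at most $|B_c|$. One exists, since a tree can begin by querying $B_c$. Put $\rho_c=\rho_{c-1}\pi_c$, and stop once at least $w$ variables have been collected. Until then the restricted function is nonconstant, so $t_c$ exists and $B_c\ne\emptyset$. A witness has at least $w$ and fewer than $2w$ variables.

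Claims 1 and 2 hold by construction. The domain of $\rho$ only grows, and the run through stage $j$ depends only on the bits in $U'_j(x)$. Hence the $U'_j$ are nested stopping sets.

If $|E|\ge2qw$, there are at least $q$ witnesses. Let $B\subseteq R$ be the disjoint union of the blocks $B_c$ of the first $q$ witnesses, and let $s=|B|\ge qw$. Obtain $x^*$ from $x$ by setting each block to satisfy the corresponding literals of its term. We encode $(x,R)$ by $(x^*,R\setminus B)$ and the following advice:

- the index $j$ of each of the $q$ witnesses;
- for each variable of $B$ in order of collection, its position in its term, its values under $x$ and under $\pi_c$, and whether it ends a witness, ends only a block, or does neither.

For given $s$ there are at most $J^q(12w)^s$ advice strings.

To decode, suppose that the earlier witnesses have been recovered. Let $y$ be $x^*$ with the original values restored on their variables, and let $j$ be the index of the next witness. The strings $y$ and $x$ differ only on this witness and later ones. They therefore agree on the domain of the current $\rho$, which includes $U_j(x)$. So the decoder knows $F_j(x)=F_j(y)$.

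Now overwrite $y$ with the assignments $\pi_1,\dots,\pi_{c-1}$ already recovered for this witness. The result extends $\rho_{c-1}$ and satisfies $t_c$, so $t_c$ is the first term it satisfies. The advice then yields $B_c$ and $\pi_c$. Continuing in this way recovers $B$, $x$ and $R$.

The probability of $(x,R)$ is $(\gamma/(1-\gamma))^s\le(48w)^{-s}$ times that of $(x^*,R\setminus B)$. Therefore
$$\Pr[\,|E|\ge2qw\,]\le J^q\sum_{s\ge qw}4^{-s}\le2^{1-qw}.\qquad\square$$

Consider tests $G_0,\dots,G_u:\{0,1\}^k\to\{0,1\}$ with *cuts* $0\le h_0\le\dots\le h_u\le k$. For $L\le k$, call $x$ *$L$-critical* if every test accepts $x$ and, for each $j\le L$, some test $G_t$ with $h_t<j$ rejects $x^{(j)}$. The next lemma allows a test to depend arbitrarily on the bits up to its cut.

**Lemma 2.** *Suppose that for every setting of the first $h_t$ bits, $G_t$ has a circuit of depth at most $D$ and size at most $S_t$, where $D,S_t\ge1$ and $\sum_tS_t\le2^w$. If $q\ge1$ is an integer and*
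$$L\ge2w(49w)^D(2Dq+u+1),$$
*then at most a $4D\,2^{-qw}$ fraction of the inputs are $L$-critical.*

*Proof.* Fix one circuit for each $t$ and each prefix, and let $\mathcal C_t(x)$ be the circuit for the prefix of $x$. Take independent $\gamma$-random sets $R_1,\dots,R_D$. For $i=0,\dots,D$ we construct stopping sets $U^i_0\subseteq\dots\subseteq U^i_u$, depending on $R_1,\dots,R_i$, with
$$[h_t]\subseteq U^i_t\subseteq[h_t]\cup\bigcup_{1\le g\le i}\big(([k]\setminus R_g)\cup E_g\big).$$
We maintain that every gate of $\mathcal C_t(x)$ of height at most $i$ has decision tree depth at most $w$ once $U^i_t(x)$ is fixed as in $x$.

Start with $U^0_t=[h_t]$. Given stage $i$, each gate of height $i+1$, or its negation, is a disjunction of functions of decision tree depth at most $w$. Write it, in a fixed way, as a DNF of width $w$ in the unfixed variables. This DNF is determined by $U^i_t$, because $[h_t]\subseteq U^i_t$.

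List these DNFs in order of $t$, padding group $t$ to $S_t$ entries with empty DNFs, and attach $U^i_t$ to each entry of group $t$. Apply Lemma 1 with $R_{i+1}$. Let $E_{i+1}$ be the resulting set $E$, and let $U^{i+1}_t$ be the new stopping set of the last entry of group $t$. This completes the construction. With probability at least $1-D\,2^{1-qw}$, every $E_g$ has fewer than $2qw$ elements.

Let $R=\bigcap_gR_g$, and let $x$ be $L$-critical. If $j\in[L]\cap R$ lies in no $E_g$, choose $t$ with $h_t<j$ and $G_t(x^{(j)})\ne G_t(x)$. Then $j\notin U^D_t(x)$, so the decision tree for $G_t$ queries $j$ on input $x$. At most $w(u+1)$ indices are queried in this way. Thus, if all the $E_g$ are small,
$$|[L]\cap R|<w(2Dq+u+1)\le\mu/2,\qquad\text{where }\mu=L\gamma^D\ge12.$$
But $|[L]\cap R|$ is binomial with mean $\mu$ and independent of $x$. By Chebyshev's inequality it is at least $\mu/2$ with probability at least $1/2$. Hence $\frac12\Pr[x\text{ is }L\text{-critical}]\le D\,2^{1-qw}$. $\square$

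## 4 Two Families of Hybrid MKNF Knowledge Bases

**Definition 3.** For $k\ge2$ and $x\in\{0,1\}^k$, the knowledge base $\mathcal K_x$ has the ontology $\{\neg f\}$ and, for $b\in\{0,1\}$ and $2\le i\le k$, the rules
$$\mathbf Ka_k^b\leftarrow\mathbf{not}\,e^b,\qquad
\mathbf Ke^b\leftarrow\mathbf{not}\,a_k^b,\qquad
\mathbf Ka_{i-1}^{b\oplus x_i}\leftarrow\mathbf Ka_i^b,\qquad
\mathbf Kf\leftarrow\mathbf Ka_1^{x_1}.$$
In $\mathcal K'_x$, the last rule is replaced by $\mathbf Kf\leftarrow\mathbf Ka_1^{x_1},\mathbf Ka_k^0$.

The set $\Sigma$ has $2k+3$ atoms and does not depend on $x$. We call $\{a_i^0,a_i^1\}$ *layer $i$*. Put $p_i=p_i(x)=x_1\oplus\dots\oplus x_i$, with $p_0=0$. The rules of the third kind form two disjoint chains. The chain starting at $a_k^c$ is *track $c$*, namely $\{a_i^{c\oplus p_k\oplus p_i}\mid i\in[k]\}$. In particular, track $p_k$ consists of the atoms $a_i^{p_i}$ and ends at $a_1^{x_1}$. Let
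$$W^c=\big(\{e^c\},\ \Sigma\setminus(\{f\}\cup\text{track }c)\big).$$

**Proposition 1.** *The well-founded model of $\mathcal K_x$ is $W^{p_k}$. If $p_k=0$, then $\mathcal K'_x$ has the same models as $\mathcal K_x$. If $p_k=1$, then $W^0$ and $W^1$ are both models of $\mathcal K'_x$, and there is no well-founded model.*

*Proof.* Let $\Delta(X)$ consist of each $e^c$ with $a_k^c\notin X$ and of each track $c$ with $e^c\notin X$. Then $\mathit{lfp}(\Phi(\cdot,X)_1)$ is $\Sigma$ if $\Delta(X)$ contains the body of the rule for $f$, and is $\Delta(X)$ otherwise. Also, $\mathit{lfp}(\Phi(T,\cdot)_2)$ is $\Delta(T)$ if $f\notin T$, and is empty otherwise.

By Theorem 1, the models are the pairs with $T=\Delta(P)\subseteq P=\Delta(T)$ such that $P$ does not contain that body. These equations leave three possibilities for each $c$: the track is false and $e^c$ is true, the reverse holds, or both are undefined. The condition on $P$ says that some track meeting the body is false. All claims follow. $\square$

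**Definition 4.** The *reach* of an approximator on $\mathcal K_x$ is the number of atoms of track $p_k$ outside $P_\infty$.

**Example 1.** On $\mathcal K_x$, the least stable fixpoint of $\Phi$ is $(\emptyset,\Sigma\setminus\{f\})$, and that of $\Psi$ is $(\emptyset,\Sigma\setminus\{f,a_1^{x_1}\})$. Their reaches are $0$ and $1$. Computing the well-founded model requires reach $k$. Unit propagation achieves this by refuting $a_1^{p_1},a_2^{p_2},\dots,a_k^{p_k}$ in turn, after which $e^{p_k}$ becomes true.

**Definition 5.** A *family* for the $\mathcal K_x$ (or the $\mathcal K'_x$) consists of an admissible approximator $A_x$ for each $x\in\{0,1\}^k$, all with the same set $Z$. It has *depth* $d\ge1$ and *size* $S$ if one circuit of that depth and size maps $x$ and the characteristic vectors of $T,P$ to those of $A_x(T,P)$.

The circuit need not be monotone or uniform in $k$. The presence of any given rule depends on at most one bit of $x$. Moreover, $\mathsf{OB}_X\models a$ iff $a\in X$ or $f\in X$, and $\mathsf{OB}_X\models\neg a$ iff $a=f$ or $f\in X$. Turning quantifiers into gates therefore gives constant depth and polynomial size for every first-order definition over the rules, $T$, $P$ and such entailment tests. This covers $\Phi$ and $\Psi$. For $\Phi$, depth $2$ and size $O(k)$ suffice.

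## 5 A Lower Bound for Richer Approximators

**Notation.** For a family of depth $d$ and size $S$ with $m=|Z|$, put
$$N=S+k+m+2,\qquad\Lambda=(400\log N)^{d+2}.$$

**Theorem 2.** *For every family of admissible approximators for the $\mathcal K_x$ and every integer $\lambda\ge1$, the fraction of $x$ on which the reach is at least $(m+\lambda)\Lambda$ is at most $N^{-\lambda}$.*

Intuitively, a richer approximator builds $P$ from layer $k$ downwards, so it has to stop a track before seeing where the track ends. It cannot hold one track back while it explores the other, because the other may be false in a model that has to be preserved.

The next two lemmas make this precise. In both, $A$ is admissible for $\mathcal K_x$ or $\mathcal K'_x$. Let $Q_i$ consist of $e^0$, $e^1$ and all layers $j>i$.

**Lemma 3.** *Let $f\notin T$.*

1. *For $\sigma\subseteq Z$, every atom of $A(T,Q_i\cup\sigma)_2\cap\Sigma$ lies in $Q_i$ or in layer $i$.*
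2. *We have $f\notin C_2(T)$. The atoms of a track that are missing from $C_2(T)$ are exactly those in layers $1,\dots,\ell$, for some $\ell\ge0$.*

*Proof.* Let $f\notin X$. Since $A$ is richer than $\Phi$, each atom of $A(T,X)_2\cap\Sigma$ is in $X$, or is a head other than $f$ of a rule whose positive body lies in $X$. This gives the first claim. It also shows that $f$ never appears in the iteration of $A(T,\cdot)_2$ from $\emptyset$, and that an atom of layer $i<k$ appears only after the atom of layer $i+1$ on its track. $\square$

For $\tau,\sigma\subseteq Z$, we say that $(\tau,\sigma)$ *withholds* $a_i^b$ if $A(\tau,Q_i\cup\sigma)_2$ contains neither $a_i^b$ nor any auxiliary atom outside $\sigma$.

**Lemma 4.** *Suppose that $W^c$ is a model. Then $(T_\infty,P_\infty)|_\Sigma\le_pW^c$. If $\tau\subseteq T_\infty\cap Z$ and $(\tau,\sigma)$ withholds an atom, then that atom is on track $c$.*

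*Proof.* Let $(T^*,P^*)$ be a stable fixpoint whose restriction is $W^c$. It lies above $(T_\infty,P_\infty)$, which gives the first claim and $\tau\subseteq T^*$.

Suppose that the withheld atom $a$ is in layer $i$ and not on track $c$. Then $a\in P^*$, while the other atom $a'$ of layer $i$ is not in $P^*$. Put $X=(Q_i\cup\sigma)\cap P^*$. By monotonicity and Lemma 3,
$$A(T^*,X)_2\subseteq A(\tau,Q_i\cup\sigma)_2\cap A(T^*,P^*)_2\subseteq(Q_i\cup\sigma\cup\{a'\})\cap P^*=X.$$
Thus $P^*=C_2(T^*)\subseteq X$. This contradicts $a\in P^*\setminus X$. $\square$

We now record a computation on $\mathcal K_x$. The set
$$\Sigma_\ell(x)=\Sigma\setminus\{f,a_1^{p_1},\dots,a_\ell^{p_\ell}\}$$
depends only on the first $\ell$ bits of $x$.

Start with $\tau_0=\emptyset$. Given $\tau_t\subseteq T_\infty\cap Z$, let $P_t=C_2(\tau_t)\supseteq P_\infty$. By Lemmas 3 and 4,
$$P_t=\Sigma_{\ell_t}(x)\cup\sigma_t$$
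for some $\ell_t$ and some $\sigma_t\subseteq Z$. By monotonicity, $A_x(\tau_t,P_t)_1\subseteq T_\infty$. If this set contains an auxiliary atom outside $\tau_t$, call the first such atom $z_{t+1}$ and continue with $\tau_{t+1}=\tau_t\cup\{z_{t+1}\}$. Otherwise stop and put $r=t$, so that $r\le m$.

At that point $A_x(\tau_r,P_r)_1\subseteq\tau_r\cup\{e^{p_k}\}$, by Lemma 4. Put $z_{r+1}=e^{p_k}$ if this atom is present, and leave $z_{r+1}$ undefined otherwise. The *trace* of $x$ consists of the $z_t$, the $\sigma_t$, the $\ell_t$ and the bits $b_t=p_{\ell_t}(x)$. Since $C_2$ is antitone, the $\ell_t$ are nondecreasing and the $\sigma_t$ are nonincreasing.

A trace defines the following tests on inputs $y\in\{0,1\}^k$.

- $G_0$, with cut $0$, checks that under $A_y$ the pair $(\tau_t,\sigma_t)$ withholds $a_{\ell_t}^{b_t}$ for every $t$ with $\ell_t\ge1$.
- For $0\le t\le r$, the test $G_{t+1}$ has cut $\ell_t$. With $X=\Sigma_{\ell_t}(y)\cup\sigma_t$, it checks that $A_y(\tau_t,X)_2\subseteq X$ and, if $z_{t+1}$ is defined, that $z_{t+1}\in A_y(\tau_t,X)_1$.

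**Lemma 5.** *If the reach on $\mathcal K_x$ is at least $L$, then $x$ is $L$-critical for the tests of its own trace.*

*Proof.* Each $G_{t+1}$ accepts $x$ by construction. Since $Q_{\ell_t}\cup\sigma_t\subseteq P_t$, we have $A_x(\tau_t,Q_{\ell_t}\cup\sigma_t)_2\subseteq P_t$. So $G_0$ accepts $x$ as well.

Let $j\le L$ and $y=x^{(j)}$. Suppose that all tests with cut below $j$ accept $y$, and write $(T^y,P^y)$ for the least stable fixpoint of $A_y$. We first observe that
$$\tau_t\subseteq T^y\ \text{ and }\ \ell_t<j\quad\text{imply}\quad z_{t+1}\in T^y\ \text{ (if it is defined)}.\tag{2}$$
Indeed, the set $X$ in $G_{t+1}$ is a pre-fixpoint of $A_y(\tau_t,\cdot)_2$, hence of $A_y(T^y,\cdot)_2$, so it contains $P^y$. Thus $(\tau_t,X)\le_p(T^y,P^y)$, and $z_{t+1}\in A_y(\tau_t,X)_1\subseteq T^y$.

Suppose that $j\le\ell_r$, and take the least $t$ with $j\le\ell_t$. Induction with (2) gives $\tau_t\subseteq T^y$. Since $G_0$ accepts $y$, Lemma 4 gives $p_{\ell_t}(y)=b_t=p_{\ell_t}(x)$. This is impossible, because bit $j\le\ell_t$ was flipped.

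Suppose instead that $j>\ell_r$. If $z_{r+1}$ were undefined, then for $A_x$ we would have $C_1(P_r)\subseteq\tau_r$ and $C_2(\tau_r)=P_r$. The pair $(\tau_r,P_r)$ would be a pre-fixpoint of stable revision, so $P_r\subseteq P_\infty$ and the reach would be at most $\ell_r<L$. Hence $z_{r+1}=e^{p_k(x)}$, and induction with (2) puts this atom in $T^y$. Lemma 4 now gives $p_k(y)=p_k(x)$, which is again impossible. $\square$

*Proof of Theorem 2.* Let $w=\lceil3\log N\rceil$ and $D=d+1$. Since $d\le S$ and $N\ge4$, we have $4D\le2^w$.

We first count the traces. For each auxiliary atom, specify the step at which it is added, if any, and the number of sets $\sigma_t$ that contain it. Then specify the pairs $(\ell_t,b_t)$ and $z_{r+1}$. The number of traces is at most
$$(m+1)^m(m+2)^m(2k+2)^{m+1}\cdot3\le(6N^3)^{m+1}\le2^{2w(m+1)}.$$

Fix a trace. The test $G_0$ is a conjunction of possibly negated outputs of at most $m+1$ copies of the circuit, each with constant arguments $T,P$. Once the first $\ell_t$ bits are fixed, the set $X$ in $G_{t+1}$ is constant, so $G_{t+1}$ is such a conjunction for one copy. The tests therefore have depth at most $D$ and total size at most $2(m+1)(S+1)\le2^w$. There are at most $m+2$ of them.

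Put $q=2m+3+\lambda$ and $L=2w(49w)^D(2Dq+m+2)$. Using $q\le4(m+\lambda)$ and $w\le4\log N$, we get
$$L\le18Dw(49w)^D(m+\lambda)\le(98w)^{d+2}(m+\lambda)\le(m+\lambda)\Lambda.\tag{3}$$
If $L>k$ there is nothing to prove. Otherwise, by Lemmas 2 and 5 and a union bound over the traces, the fraction of inputs with reach at least $L$ is at most
$$2^{2w(m+1)}\cdot4D\,2^{-qw}\le2^{-\lambda w}\le N^{-\lambda}.\qquad\square$$

**Corollary 1.** *If a family of admissible approximators computes the well-founded model of at least half of the $\mathcal K_x$, then $(m+1)\Lambda>k$. If $k\ge2(m+1)\Lambda$, it does so for at most an $N^{-k/(2\Lambda)}$ fraction of them.*

*Proof.* Success requires reach $k$. Apply Theorem 2 with $\lambda=1$ and with $\lambda=\lfloor k/\Lambda\rfloor-m$, respectively. $\square$

For fixed $d$ and polynomial $S$, success on half of the inputs thus requires $m=\Omega(k/\log^{d+2}k)$. On Liu and You's original lattice, where $m=0$, it requires
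$$S>2^{k^{1/(d+2)}/400}-k-2.$$
Polynomial size then forces $d=\Omega(\log k/\log\log k)$.

## 6 Matching Constructions and Recurrent Approximators

We first show that the trade-off has the right form.

**Theorem 3.** *For all integers $d\ge4$ and $s\ge2$, there is a family of admissible approximators of depth at most $d$ and size $O(k2^s)$, with*
$$m=2\big(\lceil k/s^{d-3}\rceil-1\big),$$
*that computes the well-founded model of every $\mathcal K_x$. A family with the same bounds computes the well-founded model of every $\mathcal K'_x$ that has one.*

*Proof.* Divide $x$ into $g=\lceil k/s^{d-3}\rceil$ blocks of length at most $s^{d-3}$, with parities $\beta_1,\dots,\beta_g$. Let $Z=\{z_j^c\mid1\le j<g,\ c\in\{0,1\}\}$. Reading "$z_0^0\in X$" as true and "$z_0^1\in X$" as false, define
$$H(X)=\{z_j^{c\oplus\beta_j}\mid1\le j<g,\ z_{j-1}^c\in X\},\qquad
B(X)=\{a_k^{c\oplus\beta_g}\mid z_{g-1}^c\in X\}.$$
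Writing $(T',P')=\Phi((T,P)|_\Sigma)$, put
$$A_x(T,P)=\big(T'\cup H(T),\ (P'\setminus B(T))\cup H(P)\big).$$
This operator is monotone and richer than $\Phi$.

Let $Y=\mathit{lfp}(H)=\{z_j^{\beta_1\oplus\dots\oplus\beta_j}\mid 1\le j<g\}$. Then $B(Y)=\{a_k^{p_k}\}$. This atom is false in every model $(T,P)$ of $\mathcal K_x$, so removing it does not affect the iteration that builds $P$. Hence $(T\cup Y,P\cup Y)$ is a stable fixpoint, and $A_x$ is admissible.

Since $Y\subseteq T_\infty$, we have $a_k^{p_k}\notin P_\infty$, and so $e^{p_k}\in T_\infty$. Lemmas 3 and 4 give $(T_\infty,P_\infty)|_\Sigma=W^{p_k}$.

For $\mathcal K'_x$, replace $B(X)$ by $B(X)\cap\{a_k^0\}$. If $p_k=0$, the same argument applies. If $p_k=1$, nothing is removed at $Y$, so the models are again preserved.

The block parities have circuits of depth $d-2$ and total size $O(k2^s)$ by the standard construction (see Håstad 1986). Take a tree of $s$-ary parities with $d-3$ levels, write the levels alternately as DNFs and CNFs, and merge adjacent gates of the same type. Two further levels compute $A_x$. $\square$

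With $s=\lceil\log k\rceil$, Theorem 3 gives polynomial size and $m=O(k/\log^{d-3}k)$. For a suitable $d=O(\log k/\log\log k)$ it gives $m=0$, matching the depth lower bound.

Recurrent approximators solve the first family by unit propagation itself.

**Proposition 2.** *There is a family of admissible recurrent approximators of constant depth and size $O(k)$ that computes the well-founded model of every $\mathcal K_x$.*

*Proof.* Use (1) on $Z$. On $\Sigma$ use $\Phi$, but remove from the second component each $a$ for which some rule $\mathbf Kb\leftarrow\mathbf Ka$ has $\bar b\in T$. This operator is monotone, is richer than $\Phi$, and has the stated depth and size.

Extend a model $(T,P)$ to $(T\cup\{\bar a\mid a\notin P\},\,P\cup\{\bar a\mid a\notin T\})$. Since $P$ is closed under the positive rules, no atom of $P$ is removed. The extension is therefore a stable fixpoint.

Finally, $f\notin P_\infty$, and $b\notin P_\infty$ implies $\bar b\in T_\infty$. By induction, all of track $p_k$ is outside $P_\infty$. So $e^{p_k}\in T_\infty$, and Lemma 4 completes the proof. $\square$

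By Corollary 1, these $2k+3$ auxiliary atoms cannot be reduced by more than a polylogarithmic factor at constant depth and polynomial size. However, they record only facts that are already established, and so they cannot help with a difficult first inference. This happens in $\mathcal K'_x$ when $p_k=0$, although there it suffices to assume $a_k^0$ and derive $f$.

**Theorem 4.** *Consider a family of admissible recurrent approximators for the $\mathcal K'_x$, and an integer $\lambda\ge1$ with $k\ge\lambda\Lambda$. For all but an $N^{-\lambda}$ fraction of $x$,*
$$(T_\infty,P_\infty)|_\Sigma=(\emptyset,\Sigma\setminus\{f\}).$$
*Hence the family succeeds on at most a $2N^{-\lambda}$ fraction of those $\mathcal K'_x$ that have a well-founded model.*

*Proof.* Put $\tau=\{\bar f\}$ and $X=(\Sigma\setminus\{f\})\cup Z$. Lemmas 3 and 4 give $f\notin P_\infty$, so $(\tau,X)\le_p(T_\infty,P_\infty)$ by (1). In particular, $A_x(\tau,X)_1\subseteq T_\infty$.

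Let $G$ accept $x$ if $(\tau,Z)$ withholds some atom under $A_x$, or if $A_x(\tau,X)_1$ contains $e^0$ or $e^1$. This test has depth at most $d+1$ and size at most $(k+1)S+1$.

If $p_k=1$, then both $W^0$ and $W^1$ are models, so $G$ rejects $x$ by Lemma 4. Every accepted input is therefore $k$-critical for the single test $G$ with cut $0$. Apply Lemma 2 with $w=\lceil3\log N\rceil$, $D=d+1$ and $q=\lambda+1$. Its hypothesis on $L=k$ holds by the estimate (3), with $0$ in place of $m$ and the same $w$. So $G$ accepts at most an $N^{-\lambda}$ fraction of the inputs.

Suppose that $G$ rejects $x$. The set $C_2(\tau)$ contains $Z$ by (1), and it contains $e^0,e^1$ because it contains $P_\infty$. Nothing is withheld, so downward induction on the layers gives $X\subseteq C_2(\tau)$. By Lemma 4 and (1), we also have $A_x(\tau,X)_1=\tau$, and thus $C_1(X)\subseteq\tau$. So $(\tau,X)$ is a pre-fixpoint of stable revision, and it equals $(T_\infty,P_\infty)$.

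Its restriction is not a model. The last claim follows because exactly half of the $\mathcal K'_x$ have a well-founded model. $\square$

## 7 Summary, Related Work and Remarks

On the knowledge bases $\mathcal K_x$, the approximator $\Psi$ makes one propagation step. No admissible approximator of constant depth and polynomial size on the same lattice makes more than polylogarithmically many on a typical input. Each auxiliary atom raises this bound by only a polylogarithmic amount.

The closest work is that of Killen and You (2023). They identified the loss of negative information in stable revision, showed by example that a natural attempt to recover it is unsound, and introduced recurrent approximators. Proposition 2 is a simple instance of their method. Our results prove a separation of the kind they describe for admissible approximators of bounded depth, and show that nearly all of their additional atoms are needed there. We know of no earlier lower bound of this kind. The operators of Ji et al. (2017) and Killen et al. (2023), and the procedure of Raveendran Nair Sheela et al. (2026), keep the false atoms explicitly between iterations.

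Encoding parity as reachability goes back to Furst et al. (1984). Bounds on isolated solutions and on sensitivity for a fixed circuit are due to Paturi et al. (1997) and Boppana (1997). The method of Section 3 is that of Håstad (1986; 2014), Razborov (1995) and Impagliazzo et al. (2012). What we add there is the dependence on bits already read. It is needed because the set of possibly true atoms reveals the prefix parities of the part of the track that has been refuted.

Our bounds concern depth and memory, and they do not show that these knowledge bases take long to solve. Theorem 3 with $s=2$ gives an approximator of linear size and logarithmic depth without auxiliary atoms. Parity gates would also make both families easy. We make no claim about approximators that are not richer than $\Phi$, or about the refined approximation spaces of Vanbesien et al. (2025). Whether comparable trade-offs hold in those settings remains open.
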